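\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Collision-Free Two-Way Relaying with Data-Dependent Scheduling: Capacity and Minimum Energy Above a Rate Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sources that exchange messages through half-duplex relays over static Gaussian links. Nodes may switch between listening and transmitting at every symbol, and the schedule may depend on the data. Operation must be collision-free, as in digital network coding; this excludes physical-layer network coding. First we show that on every tree network, a single-letter convex program bounds the energy of all such schemes from below. Then we show that the three-node two-way relay attains the bound whenever one of its two rates is at least one bit per channel use. This gives its entire collision-free capacity region when every link has an average SNR of at least $7/3$. Finally, we give a protocol that attains the bound on every tree of maximum degree $d$ whose leaves all exchange messages at rates of at least $\log_2(2d+2)$. At high equal rates, the two-way relay needs $2^{-2/3}$ times the energy of the best fixed schedule.
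\end{abstract}

\section{Introduction}
Network coding \cite{ahlswede} lets one transmission serve several receivers. In the two-way relay network, sources $S_1$ and $S_2$ have no direct link and exchange messages through a half-duplex relay $R$. Under digital network coding (DNC) the three nodes take turns, and the relay uses its turn to broadcast a combination of the two messages.

Chen, Lim and Motani \cite{chen} asked for the least energy with which this network can carry a given pair of rates. They optimized the time fractions and rates of five transmission modes, each with one transmitter, and implemented the solution by letting the relay draw modes at random. For a fixed schedule, the capacity region of the broadcast phase was found in \cite{oechtering}, and bounds for more general protocols were given in \cite{kim,stein}. In these works the schedule carries no information.

Kramer \cite{kramer} observed that a half-duplex relay can also signal through the times at which it transmits. In \cite{lutz}, this idea gave the capacity of noise-free relay cascades with one-way traffic, and it was shown to outperform XOR coding on a butterfly network. Broadcasting from the root of a noise-free tree was treated in \cite{lutz,kschischang}. In \cite{zlatanov}, an explicit capacity formula and coding scheme were obtained for the noisy one-way two-hop channel.

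These capacity results use the fact that the upstream node knows what the relay will send, and hence when it will listen. With two-way traffic, each source is also a destination. It must know when it may transmit, yet the relay's timing informs it only when that timing is unpredictable. The two sources must also avoid each other, and telling them how to do so appears to consume downlink rate.

In this paper, we show that above an explicit rate threshold this coordination costs nothing, and we determine the resulting capacity. We allow all codes and schedules, interactive ones included, subject to one rule: nodes within two hops of each other transmit together in only a vanishing fraction of slots. For three nodes this is the one-transmitter rule of \cite{chen}. It excludes physical-layer network coding \cite{nam}, which uses collisions deliberately and can need less energy. The results are as follows.
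\begin{itemize}
\item On any tree whose leaves exchange messages, every achievable rate-power tuple lies in a single-letter convex region (Theorem~\ref{th:conv}). This bound can be strictly tighter than the cut-set bound.
\item For the two-way relay, the bound is exact when either rate is at least one bit per channel use. If all link SNRs are at least $7/3$ (about $3.7$ dB), it is the whole collision-free capacity region (Theorem~\ref{th:three}).
\item On any tree of maximum degree $d$, the bound is exact when all source rates are at least $\log_2(2d+2)$ (Theorem~\ref{th:tree}). This covers the star topology of multi-way relaying \cite{gunduz}, and two-way chains of any length with the single threshold $\log_2 6$.
\end{itemize}
To our knowledge, no exact capacity result was known for noisy two-way relaying with a schedule that carries information.

Several of the tools are borrowed. The converse uses the rectangle property of two-party protocols \cite{kushilevitz}, and is related in spirit to dependence balance \cite{hekstra}. The three-node scheme coordinates two encoders by a covering index, as do Marton's code \cite{marton} and the cooperation facilitator of \cite{noorzad}, and it uses backward decoding \cite{willems}. Both schemes use broadcasting with receiver side information \cite{tuncel,oechtering}. Drawing a random choice from data that the receiver later recovers is the bits-back idea of \cite{hinton}.

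Section II formulates the problem and proves the converse. Section III solves the two-way relay problem. Section IV presents the scheduling protocol for trees. Section V compares the minimum energy with that of fixed schedules, and Section VI concludes.

\emph{Notation}: Logarithms are to base two, $h$ is the binary entropy function, and $[m]=\{1,\ldots,m\}$. We write $u\sim v$ for adjacent nodes. Typicality is as in \cite[Ch.~2]{elgamal}, so a typical sequence contains no letter of probability zero.

\section{Minimum Energy Problem}
\subsection{System Model and Problem Formulation}
The network is a finite tree with at least three nodes and maximum degree $d$. Its leaves are sources and its other nodes are relays. The sources have independent uniform messages, of rate $\lambda_s$ at source $s$, and every source must decode all of them. For $u\sim v$, the load $\Lambda_{uv}$ is the sum of the rates on $u$'s side of the edge $uv$.

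A slot is one complex channel use. In each slot, node $u$ chooses $X_u\in\mathbb{C}$ from its message (if any), its private randomness and its past observations. A node with a nonzero input observes nothing. A node with $X_v=0$ observes
\begin{equation}
Y_v=\sum_{u\sim v}\sqrt{g_{uv}}\,X_u+Z_v ,
\end{equation}
where the gains $g_{uv}>0$ are fixed and known, and the noises are i.i.d.\ $\mathcal{CN}(0,1)$. A slot has a \emph{collision} if two nodes at distance one or two both have nonzero inputs.

A tuple $(\boldsymbol\lambda,\mathbf P)$ is achievable if there are codes of length $n\to\infty$ with $\lceil 2^{n\lambda_s}\rceil$ messages at each source $s$ such that
\begin{itemize}
\item the error probability tends to zero;
\item the expected fraction of slots with a collision tends to zero;
\item the time average of $E|X_u|^2$ is at most $P_u+o(1)$ for every $u$.
\end{itemize}
Let $\mathcal C$ be the closure of the set of achievable tuples. The minimum energy per slot, $E^*(\boldsymbol\lambda)$, is the least $\sum_uP_u$ with $(\boldsymbol\lambda,\mathbf P)\in\mathcal C$.

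We describe a node's transmissions by a finite measure $\nu$ on $\mathbb C\setminus\{0\}$. Its mass $f=|\nu|$ is the fraction of slots in which the node transmits, and $P(\nu)=\int|x|^2d\nu$ is its average power. If a receiver reserves a fraction $a\ge f$ of the slots for this node, the relevant information rate is
\begin{equation}
J_g(a,\nu)=a\,I(X;Y),\qquad X\sim\frac{\nu+(a-f)\delta_0}{a},\quad Y=\sqrt g\,X+Z,
\end{equation}
where $\delta_0$ is the unit mass at zero and $J_g(0,0)=0$. Mutual information is concave in the input law. Hence $J_g$ is concave and positively homogeneous in $(a,\nu)$, and therefore nondecreasing in $a$. The Gaussian capacity formula and the chain rule give
\begin{align}
J_g(a,\nu)&\le a\log\left(1+gP(\nu)/a\right),\label{eq:gauss}\\
J_g(a,\nu)&=J_g(f,\nu)+aI(\mathbf 1\{X\ne0\};Y)
\le f\log\left(1+gP(\nu)/f\right)+a\,h(f/a).\label{eq:timing}
\end{align}

Problem {\bf P1} is to minimize $\sum_uP_u$ over the variables $P_u,\nu_u,a_{uv}$ subject to the following constraints, for all nodes and all ordered pairs $u\sim v$:
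\begin{align}
&\Lambda_{uv}\le J_{g_{uv}}(a_{uv},\nu_u),\qquad P(\nu_u)\le P_u,\label{eq:rate}\\
&|\nu_u|\le a_{uv},\qquad a_{uv}+a_{vu}\le1,\qquad |\nu_v|+\sum_{u\sim v}a_{uv}\le1.\label{eq:time}
\end{align}
This is a convex program. Let $\mathcal R$ be the closure of the set of tuples $(\boldsymbol\lambda,\mathbf P)$ for which (\ref{eq:rate})--(\ref{eq:time}) can be met. Every $\boldsymbol\lambda$ is feasible with enough power, by equal time division among the nodes. The value of {\bf P1} is thus finite, convex and nondecreasing in $\boldsymbol\lambda$, so taking the closure does not lower it.

\subsection{Converse}
An arbitrary code has no reservations $a_{uv}$. We extract them by simulating the code on a wired network in which both ends of an edge see everything that crosses it.

In this wired network the nodes hold independent private variables, namely their messages and randomness. They send items over the edges of the tree in a fixed order. Each item is a function of the sender's private variables and of the earlier items on its edges. Let $T_{uv}$ be the list of items sent so far over the edge $uv$, in either direction.

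\begin{lemma}\label{le:rect}
At every stage, the private variables on the two sides of the edge $uv$ are conditionally independent given $T_{uv}$.
\end{lemma}
\begin{IEEEproof}
They are independent initially. Each new item on the edge is a function of $T_{uv}$ and of the private variables on one side. Conditioning a product law on a function of one factor leaves a product law.
\end{IEEEproof}

\begin{theorem}\label{th:conv}
For every tree, $\mathcal C\subseteq\mathcal R$. In particular, $E^*(\boldsymbol\lambda)$ is at least the value of {\bf P1} at all rates.
\end{theorem}
\begin{IEEEproof}
Take a sequence of codes for an achievable tuple. Let $\kappa$ be the expected collision fraction at length $n$, and put $\delta=(\kappa+1/n)^{1/3}$. Each slot is simulated in three steps.
\begin{enumerate}
\item Every node computes its input from its simulated past. For each $u\sim v$, both ends compute the \emph{grant}
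\[
G_{uv}=\mathbf 1\{\Pr(X_u\ne0\mid T_{uv})>\delta\},
\]
where $T_{uv}$ is taken at the start of the slot.
\item Node $v$ raises an alarm if (a) $X_v\ne0$ and $G_{vu}=0$ for some $u\sim v$; or (b) $G_{uv}=G_{vu}=1$ for some $u\sim v$; or (c) $G_{uv}=G_{wv}=1$ for two neighbors $u\neq w$. Let $B$ indicate that some alarm is raised. The nodes compute $B$ by passing partial ORs toward a fixed root and passing $B$ back. One flag bit crosses each edge in each direction, and all flags are zero when $B=0$.
\item If $B=0$, then for each pair with $G_{uv}=1$, node $u$ sends $V_{uv}=\sqrt{g_{uv}}X_u+N_{uv}$ with fresh $\mathcal{CN}(0,1)$ noise. A silent node receives at most one such item and uses it as its observation. If it receives none, it uses fresh $\mathcal{CN}(0,1)$ noise. If $B=1$, then $V_{uv}$ is sent for all pairs with noise variance $1/\deg v$, and a silent node adds the items that it receives.
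\end{enumerate}
When $B=0$, every transmitting neighbor of $v$ holds a grant toward $v$. So in both cases the simulated observations have exactly the law of the true ones.

We first show that alarms are rare. Let $\mathcal E$ be an event determined by $T_{uv}$ and the private variables on $v$'s side. By Lemma~\ref{le:rect},
\begin{equation}\label{eq:swap}
\Pr(X_u\ne0,\mathcal E)=E\left[\Pr(X_u\ne0\mid T_{uv})\Pr(\mathcal E\mid T_{uv})\right]\ge\delta\Pr(G_{uv}=1,\mathcal E).
\end{equation}
For alarm (c), apply (\ref{eq:swap}) on the edge $uv$ with $\mathcal E=\{G_{wv}=1\}$, and then on the edge $wv$ with $\mathcal E=\{X_u\ne0\}$. This gives
\[
\Pr(G_{uv}=G_{wv}=1)\le\delta^{-2}\Pr(X_u\ne0,X_w\ne0).
\]
In the same way, $\Pr(G_{uv}=G_{vu}=1)\le\delta^{-2}\Pr(X_u\ne0,X_v\ne0)$. Both right-hand events are collisions. Each instance of (a) has probability at most $\delta$. Hence the time average $\beta$ of $\Pr(B=1)$ is $O(\delta+\kappa/\delta^2)$, with a constant depending only on the tree. Thus $\beta\to0$.

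Using $t$ to index slots, define for Borel sets $A\subseteq\mathbb C\setminus\{0\}$
\[
a_{uv}=\frac1n\sum_t\Pr(B_t=0,\,G_{uv,t}=1),\qquad
\nu_u(A)=\frac1n\sum_t\Pr(B_t=0,\,X_{u,t}\in A).
\]
In a slot without an alarm, no edge is granted both ways and no node has two incoming grants. Moreover, a transmitting node holds all its outgoing grants, and so has no incoming one. Averaging these statements gives (\ref{eq:time}). Also $P(\nu_u)\le P_u+o(1)$.

It remains to bound the loads. Let $W$ collect the messages on $u$'s side of $uv$. Some source on $v$'s side decodes $W$, and its estimate is a function of the final $T_{uv}$ and of the private variables on that side. Lemma~\ref{le:rect} and Fano's inequality give
\[
n\Lambda_{uv}\le I(W;T_{uv})+o(n).
\]
Expand the right side item by item with the chain rule. Items from $v$ to $u$ contribute zero, by Lemma~\ref{le:rect}. The flags from $u$ to $v$ contribute at most $nh(\beta)$ once $\beta\le1/2$.

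For an item $V_{uv}$, the earlier items $T$ determine $B$ and $G_{uv}$. Since the noise is fresh, $I(W;V_{uv}\mid T)\le I(X_u;V_{uv}\mid T)$. By concavity in the input law, the items with $B=0$ contribute at most $nJ_{g_{uv}}(a_{uv},\nu_u)$. Here we used that $B=0$ and $X_u\ne0$ imply $G_{uv}=1$. For large $n$, the items with $B=1$ contribute at most $n\beta\log(1+dg_{uv}(P_u+1)/\beta)=o(n)$.

Therefore $\Lambda_{uv}\le J_{g_{uv}}(a_{uv},\nu_u)+o(1)$ on every link, and the tuple lies in $\mathcal R$.
\end{IEEEproof}

\subsection{A Reduction for Achievability}\label{sec:red}
We shall prove that points of $\mathcal R$ above a rate threshold lie in $\mathcal C$. Since $\mathcal C$ is closed, we may perturb such a point slightly.

Mixing it with a feasible point of larger rates makes all rates positive and the threshold strict. We may then assume that it satisfies (\ref{eq:time}), and (\ref{eq:rate}) with strict inequalities. Next, scale all $(a_{uv},\nu_u)$ by a factor just below one, round each $a_{uv}$ up to a rational, and scale each $\nu_u$ down to a rational mass. The loss in rate is arbitrarily small, because $J_g(a,c\nu)\ge cJ_g(a,\nu)$ for $0\le c\le1$. Finally, mutual information is lower semicontinuous and is the supremum over finite quantizations. So each relay measure may be given finite support, and its receivers may use a finite output quantizer.

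\section{Two-Way Relay Problem}
\subsection{Problem Solution}
Consider the tree $S_1$--$R$--$S_2$, and put $f_i=a_{ir}$. By (\ref{eq:gauss}) and monotonicity in $a$, it is optimal to give $S_i$ a Gaussian measure of mass $f_i$ and to set $a_{ri}=1-f_i$. Problem {\bf P1} becomes {\bf P2}:
\begin{align}
\min\quad&P_1+P_2+P_r\nonumber\\
\text{s.t.}\quad
&\lambda_1\le\min\left\{f_1\log(1+g_{1r}P_1/f_1),\;J_{g_{r2}}(1-f_2,\nu)\right\},\label{eq:p2a}\\
&\lambda_2\le\min\left\{f_2\log(1+g_{2r}P_2/f_2),\;J_{g_{r1}}(1-f_1,\nu)\right\},\\
&f_1+f_2+|\nu|\le1,\qquad P(\nu)\le P_r.\label{eq:p2c}
\end{align}
Each source treats every slot other than its own as a possible relay slot. We state the coding lemma for super-slots of $m$ slots, because $m>1$ is needed at low rates.

\begin{lemma}\label{le:code}
Let $G_1,G_2\in\{0,1\}$ and $X\in\mathbb C^m$ be finitely valued random variables, at most one of which is nonzero at a time. Put $f_i=\Pr(G_i=1)$, and let $Y_i=\sqrt{g_{ri}}X+Z_i$ with independent standard complex Gaussian noise. Suppose that $E\|X\|^2\le mP_r$, that $\lambda_i<f_i\log(1+g_{ir}P_i/f_i)$ for $i=1,2$, and that
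\begin{equation}\label{eq:cond}
h(f_1)<m\lambda_1<I(X;Y_2\mid G_2),\qquad m\lambda_2<I(X;Y_1\mid G_1).
\end{equation}
Then $(\boldsymbol\lambda,\mathbf P)\in\mathcal C$.
\end{lemma}
\begin{IEEEproof}
Replace $Y_i$ by a blank when $G_i=1$. This does not affect (\ref{eq:cond}), since then $X=0$. Quantize the outputs finely enough to preserve (\ref{eq:cond}). We have
\[
H(G_1)<I(X;Y_2\mid G_2)=I(G_1,X;Y_2\mid G_2)\le H(G_1\mid G_2)+I(X;Y_2\mid G_1,G_2).
\]
With $I_0=I(G_1;G_2)$, this says $I_0<I(X;Y_2\mid G_1,G_2)$. So we can choose $\rho>I_0$ with
\begin{align}
\rho&<I(X;Y_2\mid G_1,G_2),\label{eq:r1}\\
m\lambda_1+\rho&<I_0+I(X;Y_2\mid G_2),\label{eq:r2}\\
m\lambda_2+\rho&<I_0+I(X;Y_1\mid G_1).\label{eq:r3}
\end{align}

\emph{Codebooks.} Use $M$ blocks of $n$ super-slots, and split the messages into parts $w_{i,b}$, $b\in[M]$, of $nm\lambda_i$ bits each. Independently for each block, draw sequences $\mathbf G_1(w_1)$ and $\mathbf G_2(w_2,k)$, $k\in[2^{n\rho}]$, i.i.d.\ from the marginals of $G_1$ and $G_2$. For each $k'\in[2^{n\rho}]$, draw $\mathbf X(w_1,w_2,k,k')$ letter by letter from the law of $X$ given these two sequences. Where both equal one, take $X=0$.

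Let $k_b$ be the least $k$ for which $\mathbf G_1(w_{1,b})$ and $\mathbf G_2(w_{2,b},k)$, in the codebook of block $b$, are jointly typical. Since $\rho>I_0$, such a $k$ exists with probability tending to one, by the covering lemma \cite[Ch.~3]{elgamal}. Otherwise set $k_b=1$ and count an error. Put $k_{M+1}=1$.

\emph{Transmission.} A preamble with a fixed schedule delivers the first two parts of each message to $R$, and then $k_1$ to $S_2$. It uses $O(n)$ slots and $O(n)$ energy, independently of $M$.

In block $b$, source $S_1$ sends $w_{1,b+2}$ in the super-slots marked by $\mathbf G_1(w_{1,b})$. Source $S_2$ sends $w_{2,b+2}$ in those marked by $\mathbf G_2(w_{2,b},k_b)$. Both use ordinary Gaussian channel codes, and parts beyond $M$ are dummies. The relay already knows the parts of index $b+1$, so it can compute $k_{b+1}$. It sends
\[
\mathbf X(w_{1,b},w_{2,b},k_b,k_{b+1}).
\]
In the absence of errors, the three nodes use disjoint slots. Each source has a fraction arbitrarily close to $f_i$ of them, at positions known to $R$, so the uplinks are decoded reliably. The transmitted sequences are jointly typical with each output with probability tending to one, using a slightly larger typicality tolerance than in the covering step. Below, $\epsilon$ denotes a quantity that vanishes with that tolerance.

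\emph{Decoding at $S_2$.} After block $b$, source $S_2$ knows $w_{2,b}$ and $k_b$. It looks for the unique $(w_1,k')$ whose three sequences are jointly typical with its output. A candidate with the correct $w_1$ and a wrong $k'$ passes with probability at most $2^{-n(I(X;Y_2|G_1,G_2)-\epsilon)}$.

For a wrong $w_1$, the sequence $\mathbf G_1(w_1)$ is independent of $k_b$, of the $\mathbf G_2$ codebook and of the output. At most $2^{n(H(G_1,X|G_2,Y_2)+\epsilon)}$ pairs $(\mathbf G_1,\mathbf X)$ pass the test, and each is drawn with probability at most $2^{-n(H(G_1)+H(X|G_1,G_2)-\epsilon)}$. The candidate therefore passes with probability at most
\begin{equation}\label{eq:pack}
2^{-n(I_0+I(X;Y_2|G_2)-2\epsilon)}.
\end{equation}
By (\ref{eq:r1}), (\ref{eq:r2}) and the union bound, $S_2$ obtains $w_{1,b}$ and $k_{b+1}$ before block $b+1$.

\emph{Decoding at $S_1$.} This source needs no $k_b$ in order to transmit, so it decodes backward from block $M$. Knowing $w_{1,b}$ and $k_{b+1}$, it looks for the unique $w_2$ that passes the typicality test for some $k$. For a wrong $w_2$ and any $k$, the bound (\ref{eq:pack}) holds with the indices exchanged. By (\ref{eq:r3}), $S_1$ obtains $w_{2,b}$. It then computes $k_b$ from its definition and moves to block $b-1$.

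Collisions occur only after an error, and the power used after an error is bounded. The relay's power is otherwise arbitrarily close to $E\|X\|^2/m$, by typicality. Fix good codebooks, let $n\to\infty$, and then let $M\to\infty$ to remove the cost of the preamble.
\end{IEEEproof}

\begin{theorem}\label{th:three}
For the two-way relay with $\max(\lambda_1,\lambda_2)\ge1$, a tuple lies in $\mathcal C$ if and only if it lies in $\mathcal R$, and $E^*(\lambda_1,\lambda_2)$ is the value of {\bf P2}. If
\begin{equation}\label{eq:snr}
\min\{g_{1r}P_1,\;g_{2r}P_2,\;g_{r1}P_r,\;g_{r2}P_r\}\ge7/3,
\end{equation}
then the same equivalence holds at the powers $\mathbf P$ for every rate pair.
\end{theorem}
\begin{IEEEproof}
Necessity is Theorem~\ref{th:conv}. For sufficiency, symmetry and Section~\ref{sec:red} let us assume that $\lambda_1>1\ge h(f_1)$, that the rate constraints of {\bf P2} are strict, and that $\nu$ has finite support. Let the events $G_1=1$, $G_2=1$ and $X\ne0$ be disjoint, with probabilities $f_1$, $f_2$ and $|\nu|$, and let the nonzero part of the law of $X$ be $\nu$. Then $I(X;Y_i\mid G_i)=J_{g_{ri}}(1-f_i,\nu)$, and Lemma~\ref{le:code} applies with $m=1$.

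Under (\ref{eq:snr}), Gaussian inputs with time fractions $1/3$ give every link a rate of at least $\frac13\log(1+7)=1$. So the pair $(1,1)$ is in the capacity region, and it dominates every pair not already covered.
\end{IEEEproof}

\subsection{Discussion and Insights}
The scheduling index occupies a rate $\rho$ on both downlinks, yet no such overhead appears in (\ref{eq:p2a})--(\ref{eq:p2c}). The reason is the term $I_0$ in (\ref{eq:pack}). Once a source knows the index, it can discard every message of the other source that would have caused a collision, or any other atypical pair of patterns. This returns $I_0$ bits per super-slot, and $\rho$ can be taken arbitrarily close to $I_0$. The index serves both as a schedule and as a network-coded packet.

\section{Scheduling Protocol for Relay Trees}
In a larger tree, relays must decode as they go, so the backward decoding above is not available. Each relay must also work around slots chosen by another relay. We therefore use a different construction, in which a relay draws its schedule from a modular sum of the packets that it has received.

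Throughout this section, fix a feasible point reduced as in Section~\ref{sec:red}, with $\lambda_s\ge\log(2d+2)$ for all $s$. Blocks have $n$ slots, where all $na_{uv}$ and $n|\nu_u|$ are integers. Root the tree at any source. For a relay $u$, we write $p$ for its parent and $c$ for a child.

\subsection{Schedules and Packets}
A \emph{pattern} of the edge $uv$ labels $na_{uv}$ slots $u\to v$, labels $na_{vu}$ slots $v\to u$, and leaves the others idle. The set $\mathcal T_{uv}=\mathcal T_{vu}$ of patterns has at most $3^n$ elements, and we identify it with a cyclic group.

A \emph{local schedule} of relay $u$ consists of a pattern $U_{uv}$ for each incident edge and a set $O$ of $n|\nu_u|$ transmit slots. On $O$ all edges must point away from $u$, and in no slot may two edges point toward $u$.

One local schedule is built as follows. Set aside $O$ and arrange the other slots in a circle. Give the incoming slots of the neighbors consecutive disjoint arcs. Place the idle slots of each edge in an arc directly after its incoming arc. All these arcs fit, by (\ref{eq:time}). They cut the circle into at most $2d+1$ pieces, so there are at most $2d+2$ kinds of slot. Let $\mathcal S_u$ be the set of schedules obtained from this one by permuting the slots. Then
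\[
|\mathcal S_u|\le(2d+2)^n .
\]

We give $\mathcal S_u$ coordinates $(U,j,j')\in\mathcal T_{pu}\times\mathbb Z_{K_u}\times[K'_u]$. Here $U$ is the pattern of the parent edge. The index $j$ selects $O$ among the $K_u\le2^n$ subsets of size $n|\nu_u|$ of the slots labeled $u\to p$. The index $j'$ selects the remaining patterns. By permutation symmetry, the number $K'_u$ of choices does not depend on $(U,j)$.

In each block, every node $v$ obtains a packet $D_{uv}\in\mathcal D_{uv}$ from each neighbor $u$. Packets entering a relay $u$ have the formats
\begin{align}
D_{pu}&=(U,j_p,j',\cdot)\in\mathcal T_{pu}\times\mathbb Z_{K_u}\times[K'_u]\times[m_{pu}],\\
D_{cu}&=(b_c,j_c,\cdot)\in\mathcal T_{uc}\times\mathbb Z_{K_u}\times[m_{cu}].
\end{align}
These fields only name parts of a packet; all of them carry data. The sizes are defined by induction on the number of nodes on the sender's side. Put
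\[
N_{uv}=\lceil2^{n\lambda_u}\rceil\ \text{ if $u$ is a source},\qquad
N_{uv}=\prod_{w\sim u,\,w\ne v}|\mathcal D_{wu}|\ \text{ if $u$ is a relay}.
\]
If $v$ is a source, take $|\mathcal D_{uv}|=N_{uv}$. Otherwise take the least $m_{uv}$ with $|\mathcal D_{uv}|\ge N_{uv}$. The named fields of a packet have at most $\max\{2d+2,6\}^n=(2d+2)^n\le N_{uv}$ values. Hence $|\mathcal D_{uv}|\le2N_{uv}$, and
\begin{equation}\label{eq:size}
\log N_{uv}\le n\Lambda_{uv}+O(1).
\end{equation}
This is the only use of the rate threshold.

A \emph{frame} of relay $u$ is a tuple $F=(D_{vu})_{v\sim u}$. It determines a local schedule and an \emph{announcement},
\begin{equation}
\sigma(F)=\Big(U,\ \sum_{v\sim u}j_v,\ j'\Big),\qquad
\alpha(F)=\big(U_{uc}+b_c\big)_c\in\mathcal A_u:=\prod_c\mathcal T_{uc},
\end{equation}
where $U_{uc}$ is the pattern that $\sigma(F)$ assigns to the edge $uc$. The next lemma says that the announcement tells each neighbor its own pattern and nothing further about $O$.

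\begin{lemma}\label{le:bal}
Fix a neighbor $v$ of relay $u$ and a value of $D_{vu}$. Let the other packets of the frame be independent and uniform. Then:
(i) $D_{vu}$ and $\alpha$ determine $U_{uv}$;
(ii) $\alpha$ is uniform on $\mathcal A_u$;
(iii) given $\alpha$, the set $O$ is uniform among the subsets of size $n|\nu_u|$ of the slots labeled $u\to v$.
\end{lemma}
\begin{IEEEproof}
Let $v=p$. The pattern is a field of $D_{pu}$. The fields $b_c$ make $\alpha$ uniform and independent of $\sigma$. There is at least one child, and its field $j_c$ makes the second coordinate of $\sigma$ uniform.

Let $v$ be a child. Then $U_{uv}=\alpha_v-b_v$. For any fixed packets of the children, the parent's packet makes $\sigma$ uniform on $\mathcal S_u$. By permutation symmetry, $U_{uv}$ is uniform, and $O$ is uniform given $U_{uv}$ in the sense of (iii). The fields $b_c$ with $c\ne v$ make the other components of $\alpha$ jointly uniform and independent of $\sigma$.
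\end{IEEEproof}

We use Lemma~\ref{le:bal} only as a counting statement. The packets that actually occur need not be uniform.

\subsection{The Protocol}
Choose an integer $L$ so that $L_u=L-\mathrm{depth}(u)\ge2$ for every relay. Let $F_u(t)$ be the frame received by $u$ in block $t$. For $t\le0$, set $F_u(t)$ equal to a fixed public frame. These initial frames are chosen from the root downward, so that their schedules agree on every edge. Each relay $u$ has one codeword of length $n|\nu_u|$ for every pair of a frame and an announcement. Block $t\ge1$ runs as follows.
\begin{enumerate}
\item Relay $u$ follows the local schedule $\sigma(F_u(t-L_u))$. Each source follows the pattern of its edge, and sends a fresh packet in its outgoing slots with an ordinary Gaussian channel code.
\item In the slots $O$ of this schedule, relay $u$ sends the codeword indexed by
\[
\big(F_u(t-L_u),\ \alpha(F_u(t-1))\big).
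\]
\item Each neighbor $v$ of $u$ forms the list $\mathcal L$, in a fixed order, of all frames consistent with $D_{vu}(t-L_u)$ and $\alpha(F_u(t-L_u))$. From the slots labeled $u\to v$, it decodes the index in step 2 among the candidates $\mathcal L\times\mathcal A_u$. Each candidate specifies both the positions and the values of the nonzero inputs.
\item Node $v$ takes as $D_{uv}(t)$ the decoded announcement together with the rank of the decoded frame in $\mathcal L$. If $v$ is a child, it first subtracts from $\alpha_v$ the field $b_v$ of $D_{vu}(t-1)$. The result is its pattern for block $t-1+L_u$. If this child is a relay, the pattern becomes the field $U$ of the packet. The rest is placed in the remaining fields by a fixed injection.
\end{enumerate}
Step 4 is possible because Lemma~\ref{le:bal}(ii) gives
\begin{equation}\label{eq:count}
|\mathcal L|\,|\mathcal A_u|=N_{uv}\le|\mathcal D_{uv}|.
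\end{equation}

\subsection{Analysis}
\begin{theorem}\label{th:tree}
On a tree of maximum degree $d$, suppose that $\lambda_s\ge\log(2d+2)$ for every source. Then $(\boldsymbol\lambda,\mathbf P)\in\mathcal C$ if and only if $(\boldsymbol\lambda,\mathbf P)\in\mathcal R$. In particular, $E^*(\boldsymbol\lambda)$ is the value of {\bf P1}.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th:conv} and Section~\ref{sec:red}, it suffices to analyze the protocol. We consider each block under the assumption that no earlier error has occurred.

\emph{The nodes know what they need.} A relay can compute the packets that its neighbors form in step 4, since these are functions of its own earlier frames. So every node $v$ knows its past packets $D_{vu}$. The announcement $\alpha(F_u(t-L_u))$ is public or was decoded in block $t-L_u+1<t$. By Lemma~\ref{le:bal}(i), every neighbor of $u$ knows its pattern before block $t$. A child relay $c$ takes its parent pattern from $F_c(t-L_c)=F_c(t-L_u+1)$. By step 4, or by the choice of initial frames, this is the pattern in $\sigma(F_u(t-L_u))$. The two ends of every edge therefore agree.

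\emph{There are no collisions.} A node transmits only when all its edges point away from it. Two adjacent transmitters would need an edge pointing both ways. Two transmitters at distance two would need two edges pointing toward one relay. For the same reasons, in a slot labeled $u\to v$, node $v$ and all its neighbors other than $u$ are silent.

\emph{Decoding is reliable.} The source links are reliable at the required powers, by (\ref{eq:gauss}), (\ref{eq:rate}) and (\ref{eq:size}). Draw all codeword symbols of relay $u$ i.i.d.\ from $\nu_u/|\nu_u|$. In an error-free run the frames depend only on the messages, and so are independent of the codebooks.

Node $v$ tests candidates for joint typicality on its $na_{uv}$ slots, with respect to the input law in the definition of $J_{g_{uv}}(a_{uv},\nu_u)$. The true candidate passes with probability tending to one. The symbols of every other candidate are independent of the output. By Lemma~\ref{le:bal}(iii), each support of size $n|\nu_u|$ occurs equally often among the $N_{uv}$ candidates.

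For any output, the expected number of wrong candidates that pass is therefore at most $N_{uv}$ times the probability that a word with uniform support and i.i.d.\ nonzero symbols passes. Such a word is an i.i.d.\ word of length $na_{uv}$, conditioned on having exactly $n|\nu_u|$ nonzero letters. This count is the mode of its binomial law, so the conditioning event has probability at least $1/(n+1)$. An i.i.d.\ word is jointly typical with a fixed output with probability at most $2^{-n(J_{g_{uv}}(a_{uv},\nu_u)-\epsilon)}$, where $\epsilon$ is arbitrarily small. The expected number of wrong candidates that pass is thus at most
\[
(n+1)\,N_{uv}\,2^{-n(J_{g_{uv}}(a_{uv},\nu_u)-\epsilon)} .
\]
This tends to zero by (\ref{eq:size}) and the strict form of (\ref{eq:rate}).

\emph{The sources recover the messages.} Suppose that the packets in both directions on an edge $uv$ are known up to block $t$, where $u$ is a relay. Undoing step 4 gives the announcements and ranks sent by $u$ up to block $t$. These determine the lists, and hence the frames $F_u(\tau)$ for $\tau\le t-L_u$. The frames in turn determine the packets in both directions on every edge of $u$, up to block $t-L_u$.

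A source knows the packets on its own edge. Applying this observation outward along the tree, it recovers the packets of every other source up to block $t-L\Delta$, where $\Delta$ is the diameter. We therefore send $M$ blocks of data followed by $L\Delta$ dummy blocks.

By typicality, relay $u$ uses power arbitrarily close to $P(\nu_u)$, and its power after an error is bounded. Fix good codebooks, let $n\to\infty$, and then let $M\to\infty$.
\end{IEEEproof}

\section{Comparison with Fixed Schedules}
Consider one relay and $K\ge2$ sources, all of rate $\lambda$. Let $g_1,\ldots,g_K$ be the uplink gains and $g_0$ the smallest downlink gain. Put $\ell_0=(K-1)\lambda$ and $\ell_i=\lambda$ for $i\ge1$. A fixed schedule with coded broadcasting needs the energy
\begin{equation}
E_{\rm fix}(\lambda)=\min_{f_i>0,\ \sum_if_i\le1}\ \sum_{i=0}^Kf_i\,\frac{2^{\ell_i/f_i}-1}{g_i}.
\end{equation}
For $K=2$ this is the static-channel optimum of \cite{chen} at equal rates.

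\begin{proposition}\label{pr:high}
For fixed $K$ and fixed gains,
\[
\lim_{\lambda\to\infty}E^*(\lambda,\ldots,\lambda)/E_{\rm fix}(\lambda)=2^{-(2K-2)/(2K-1)} .
\]
\end{proposition}
\begin{IEEEproof}
Put $\ell=(2K-1)\lambda$, $\phi_i=\ell_i/\ell$, $\Gamma=\prod_ig_i^{\phi_i}$ and $\tau^*=(2K-2)/(2K-1)$.

For the upper bound, fix $\eta>0$. Give every node Gaussian symbols of the same power $p$, in the time fractions
\[
f_0=\frac{\ell_0-\tau^*+\eta}{\log(1+g_0p)},\qquad f_i=\frac{\ell_i}{\log(1+g_ip)}\quad(i\ge1),
\]
with $p$ chosen so that $\sum_if_i=1$. Then $f_i\to\phi_i$ and $\sum_if_i\log(1+g_ip)=\ell-\tau^*+\eta$. So the energy is $p=(1+o(1))2^{\ell-\tau^*+\eta}/\Gamma$. Take $a_{ir}=f_i$ and $a_{ri}=1-f_i$, so that $a_{ri}\to\tau^*$ and $f_0/a_{ri}\to1/2$. As $p\to\infty$, a receiver can tell whether the relay is active with vanishing error. The term $aI(\mathbf 1\{X\neq0\};Y)$ in (\ref{eq:timing}) therefore tends to $\tau^*$. The point is feasible for large $\lambda$, and Theorem~\ref{th:tree} applies.

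For the lower bound, take any feasible point of energy $O(2^\ell)$. Let $f_0$ and $P_0$ be the relay's time fraction and power, and let $f_i=a_{ir}$. By (\ref{eq:gauss}) and (\ref{eq:timing}),
\[
\ell_0-\tau\le f_0\log(1+g_0P_0/f_0),\qquad \ell_i\le f_i\log(1+g_iP_i/f_i)\quad(i\ge1),
\]
where $\tau=(1-f_s)h(f_0/(1-f_s))\le1$ and $s$ is a source with the weakest downlink. Each right side is at most $f_i\ell+O(1)$, and $F=\sum_if_i\le1$. Hence $f_i\to\phi_i$, $F\to1$ and $\tau\to\tau^*$. The weighted arithmetic-geometric mean inequality gives
\[
\sum_i\Big(P_i+\frac{f_i}{g_i}\Big)\ge F\Big(2^{\ell-\tau}\prod_ig_i^{-f_i}\Big)^{1/F}\ge(1-o(1))\,\frac{2^{\ell-\tau^*}}{\Gamma}.
\]
Letting $\eta\to0$ shows that $E^*=(1+o(1))2^{\ell-\tau^*}/\Gamma$. The same two arguments without the timing term give $E_{\rm fix}=(1+o(1))2^\ell/\Gamma$.
\end{IEEEproof}

The saving is about $2$ dB for two sources and approaches $3$ dB as $K$ grows, whatever the gains.

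At low rates Theorem~\ref{th:three} does not apply. With equal gains and equal rates, however, Lemma~\ref{le:code} still attains the converse to second order. The proof is in the appendix.

\begin{proposition}\label{pr:low}
For the two-way relay with all four gains equal to $g$, put $x=\lambda\ln2$. As $\lambda\to0$,
\[
gE^*(\lambda,\lambda)=3x+3x^2+o(x^2).
\]
In comparison, $gE_{\rm fix}(\lambda)=3x+\frac92x^2+o(x^2)$. The cut-set bound, even restricted to collision-free input laws, gives a lower bound on $gE^*$ of at most $3x+\frac32x^2+o(x^2)$.
\end{proposition}

\section{Conclusion}
We determined the minimum energy of collision-free message exchange over all codes and schedules, for static Gaussian links and symbol-level switching. The answer is the value of a convex program. It holds for the two-way relay when one rate is at least one bit, and for every tree when all rates are at least $\log_2(2d+2)$. In both cases the schedule is drawn from the data, so that announcing it delivers data as well. The converse holds at all rates. Whether it is exact everywhere below these thresholds remains open, and fading channels were not treated.

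\appendices
\section{Proof of Proposition \ref{pr:low}}
By scaling, take $g=1$, and measure information in nats. Convexity gives $E_{\rm fix}=e^{3x}-1$.

For the lower bound, (\ref{eq:gauss}) shows that carrying rate $x$ in a fraction $a$ of the slots needs power at least $a(e^{x/a}-1)\ge x+x^2/(2a)$. In {\bf P2}, let $s=f_1+f_2\le1$. One of the downlinks has $a\le1-s/2$. Since $1/f_1+1/f_2\ge4/s$, Theorem~\ref{th:conv} gives
\[
E^*\ge3x+\frac{x^2}2\min_{0<s\le1}\left(\frac4s+\frac2{2-s}\right)=3x+3x^2 .
\]
The minimum is at $s=1$, because the function is decreasing on $(0,1]$.

For the upper bound, let $X\in\mathbb C^m$ be zero with probability $1-q$. With probability $q$, let it consist of $m$ independent uniform QPSK symbols of energy $p$. Let $Y=X+Z$, and write the likelihood ratio of $Y$ with respect to $Z$ as $1+\zeta$. Then $\zeta\ge-q$. For two fixed inputs $\mathbf x$ and $\mathbf x'$, the product of their likelihood ratios has mean $\exp(2\,\mathrm{Re}\langle \mathbf x,\mathbf x'\rangle)$ under the law of $Z$. Averaging over QPSK symbols gives, under that law,
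\[
E\zeta=0,\qquad E\zeta^2=q^2(\cosh^{2m}p-1)\le q^2(e^{mp^2}-1).
\]
For $z\ge-q$, Taylor's theorem gives $(1+z)\ln(1+z)\le z+z^2/(2(1-q))$. Therefore
\begin{equation}\label{eq:low}
I(X;Y)=E\|X\|^2-D(P_Y\|P_Z)\ge mqp-\frac{q^2(e^{mp^2}-1)}{2(1-q)} .
\end{equation}

Fix a small $\theta>0$, and apply Lemma~\ref{le:code} with $m=\lceil2/\lambda\rceil$, so that $m\lambda$ exceeds one bit. Give each source a fraction $f_1=f_2=(1-\theta)/2$ of the super-slots. In the remaining fraction $\theta$, the relay sends QPSK symbols of energy $p=P_r/\theta$. Given $G_i=0$, an event of probability $a=(1+\theta)/2$, the relay is active with probability $q=\theta/a$. If $P_r=O(x)$, then $mp^2\to0$, and (\ref{eq:low}) gives
\[
\frac1mI(X;Y_i\mid G_i)\ge P_r-\frac{(1+o(1))P_r^2}{2a(1-q)} .
\]
Hence the conditions of Lemma~\ref{le:code} can be met with
\[
P_r=x+\frac{x^2}{2a(1-q)}+o(x^2),\qquad P_1=P_2=x+\frac{x^2}{1-\theta}+o(x^2).
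\]
As $\theta\to0$, the total coefficient of $x^2$ tends to $3$. This proves the expansion of $E^*$.

Finally, the cut-set bound requires $x\le I(X_1;Y_r\mid X_2,X_r)$ and $x\le I(X_r;Y_2\mid X_2)$, together with the two symmetric conditions. Let the three nodes be active on disjoint events of probability $\theta$, each with QPSK measure $\nu$. The two quantities are then $J_1(1-2\theta,\nu)$ and $J_1(1-\theta,\nu)$. By (\ref{eq:low}) with $m=1$, a power of $x+x^2/(2(1-3\theta))+o(x^2)$ per node satisfies all four conditions. Letting $\theta\to0$ proves the last claim. \hfill$\blacksquare$

\end{document}
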